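# Inverse regression for ridge recovery: exhaustiveness and the size of the spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced inverse regression (SIR) and sliced average variance estimation (SAVE) recover the whole central subspace of a function only when a certain spectral gap is positive. This *coverage condition* is normally assumed. We prove it for almost every Gaussian design and determine the worst-case size of the gap. SAVE is exhaustive for every measurable model, at every input covariance, for almost every input mean. SIR is exhaustive for every continuous function, for almost every mean and covariance. The inputs may be kept independent under an explicit condition on the subspace. For functions resolved at length scale $1/L$, the worst-case gap of either method under a random mean and covariance is $\exp(-\Theta(L^2))$.

## 1. Introduction

A ridge function has the form $f(x)=g(A^Tx)$ with $A\in\mathbb R^{m\times n}$. Ridge recovery is the problem of finding the column space of $A$ from evaluations of $f$. Glaws, Constantine, and Cook [12, 13] study SIR [21] and SAVE [6] as Monte Carlo methods for this problem. With $N$ evaluations, they bound the subspace error by $O(N^{-1/2})$ divided by a spectral gap of the population matrix. That matrix is only known to span part of the desired subspace. Whether the methods solve the recovery problem thus depends on two questions: is the $n$th gap positive, and how large is it?

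Positivity is the coverage condition of sufficient dimension reduction. The standard sufficient conditions for it are hypotheses on conditional moments of the inputs given the output [19, 20]. Minimax theory takes a lower bound on the gap as an assumption [17, 23], and [17] proves upper bounds as $n$ grows.

At a fixed design some assumption is unavoidable. SIR misses even functions, SAVE misses certain radial functions [12], and smooth deterministic links can defeat inverse moments of any prescribed order [11]. General recovery algorithms therefore use higher moments and repeated conditioning [10], and the algorithm of [3] for polynomials also proceeds in rounds.

In a computer experiment, however, the design can be chosen. It is observed in [13] that a shift repairs SIR for a one-dimensional quadratic. The closest general result is due to Cornacchia, Mikulincer, and Mossel [7]. They prove uniform small-ball bounds for the first Hermite coefficient of a randomly shifted link. This yields one direction, and they leave recovery in Gaussian multi-index models open. We take from their work the idea of perturbing the design and using analyticity in its parameters. All directions can be found by pooling smoothed gradients from many centers [25], but SIR and SAVE use a single design. One must then show that a determinant of moments does not vanish identically in the design parameters. Section 5 shows that this can fail for closely related methods and models.

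We prove three results that, to our knowledge, are new.

1. **SAVE needs no assumption on the model** (Theorem 3.4). For every measurable model, deterministic or noisy, and every covariance, SAVE is exhaustive for almost every mean.
2. **For deterministic models, SIR needs only continuity** (Theorem 3.2). It is exhaustive for almost every mean and covariance. Moreover $n+1$ slices suffice, which is the least possible number.
3. **The gap has a sharp uniform lower bound** (Theorem 4.1). Suppose that $g$ is close to affine at scale $1/L$ near $n$ points with well-conditioned normals. Whatever $g$ does elsewhere, the gap at a random design is at least $\exp(-CL^2)$ with any prescribed probability below one. The order $L^2$ is optimal.

Section 2 fixes notation and describes the designs. Section 3 proves exhaustiveness. Section 4 bounds the gap and deduces a finite-sample guarantee. Section 5 gives examples, including the Hartmann problem from [13].

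## 2. Inverse regression under Gaussian designs

A *model* is a Markov kernel $P(\cdot\mid x)$ giving the law of $y\in\mathbb R$ at $x\in\mathbb R^m$. A function $f$ corresponds to $P(\cdot\mid x)=\delta_{f(x)}$. A *design* is an input law $N(c,\Sigma)$ with $\Sigma\succ0$. The model stays fixed as the design varies.

For bounded measurable $h$, let $\mathcal S(h)$ be the orthogonal complement of $\{a:\partial_ah=0\}$, with derivatives taken in the sense of distributions. For bounded Borel $T$, put $h_T(x)=\int T\,dP(\cdot\mid x)$. The central subspace is
$$\mathcal S=\sum_T\mathcal S(h_T),$$
and it is the same for every design. Let $n=\dim\mathcal S\ge1$, and let the columns of $A$ be an orthonormal basis of $\mathcal S$.

### 2.1. The population matrices

With $z=\Sigma^{-1/2}(x-c)$, define
$$C_{\rm IR}=\operatorname{Cov}\big[\mathbb E[z\mid y]\big],\qquad C_{\rm AVE}=\mathbb E\big[(I-\operatorname{Cov}[z\mid y])^2\big].$$
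Replacing $y$ by the index of its slice gives $C_{\rm SIR}$ and $C_{\rm SAVE}$. Slices are intervals closed on the right.

Put $\Gamma=A^T\Sigma A$ and $B=\Sigma^{1/2}A\Gamma^{-1/2}$. The columns of $B$ are an orthonormal basis of $\Sigma^{1/2}\mathcal S$. The component of $z$ orthogonal to them is independent of $(B^Tz,y)$. All four matrices therefore have column space inside $\Sigma^{1/2}\mathcal S$, and the $n$th gap equals $\lambda_n$. We call a matrix *exhaustive* if $\lambda_n>0$.

Since $\mathbb E[I-\operatorname{Cov}[z\mid y]]=C_{\rm IR}$, Jensen's inequality gives (compare [5])
$$C_{\rm AVE}\succeq C_{\rm IR}^2.\tag{2.1}$$

For $t\in\mathbb R^n$, let $M_t$ be the $n\times n$ matrix with columns $\mathbb E[\mathbf 1\{y\le t_j\}B^Tz]$. Each column has norm at most one. Define
$$\gamma=\sup_t\sigma_{\min}(M_t).$$
If the cut points of the slicing include $t_1,\dots,t_n$, the Cauchy–Schwarz inequality gives
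$$\lambda_n(C_{\rm IR})\ge\lambda_n(C_{\rm SIR})\ge\sigma_{\min}(M_t)^2/n.\tag{2.2}$$
Conversely, $\gamma>0$ whenever $C_{\rm IR}$ is exhaustive, because half-lines determine signed measures.

Let $u_T(c,\Sigma)=\mathbb E\,T(y)$. This is the convolution of $h_T$ with a Gaussian density. It extends holomorphically to complex $c$ and complex symmetric $\Sigma$ with $\operatorname{Re}\Sigma\succ0$. On compact sets the extension is bounded by a constant times $\sup|T|$. Differentiating the density gives
$$\mathbb E[T(y)z]=\Sigma^{1/2}\nabla u_T,\qquad \mathbb E[T(y)(zz^T-I)]=\Sigma^{1/2}\,\nabla^2u_T\,\Sigma^{1/2},\tag{2.3}$$
$$\frac{d}{ds}u_T(c,\Sigma+sww^T)\Big|_{s=0}=\tfrac12\partial_w^2u_T(c,\Sigma).\tag{2.4}$$
Here $\nabla$ and $\partial_w$ act on $c$.

### 2.2. Families of designs

The results for SIR concern the following families.

**Assumption 1 (Design family).** One of the following holds.

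- (a) $\mathcal F$ is the family of all designs.
- (b) $\mathcal F$ is the family of designs with independent components, and $\mathcal S$ does not contain two nonzero vectors with disjoint supports.

Vectors $w_1,\dots,w_q\in\mathbb R^n$ have the *complement property* [2] if, whenever they are split into two groups, one group spans $\mathbb R^n$. Any $2n-1$ vectors in general position have it. The condition in (b) says exactly that the rows of $A$ have it. So (b) applies to almost every subspace when $m\ge2n-1$.

In both cases the matrices $A^T\Sigma A$ span a linear space $\mathcal V$ that contains $I$. It also contains the matrices $w_iw_i^T$ for some family with the complement property. Set
$$\Theta=\mathbb R^n\times\{\Gamma\in\mathcal V:\Gamma\succ0\}.$$
The law of $(B^Tz,y)$ depends on the design only through $(A^Tc,\Gamma)\in\Theta$. This map is the restriction of a linear surjection, so null subsets of $\Theta$ pull back to null subsets of $\mathcal F$. In the proofs for SIR we may therefore take $m=n$ and $A=I$, and let the design range over $\Theta$.

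## 3. Ridge recovery

We begin with an algebraic lemma that is used in two different fields. If a vector field annihilates a family of solutions of (2.4), then the whole family satisfies one ordinary differential equation along parallel lines. The proof uses commutators of principal symbols, a standard tool for overdetermined systems [15].

**Lemma 3.1.** *Let $w_1,\dots,w_q\in\mathbb R^n$ have the complement property. Let $K\supset\mathbb R$ be a field with commuting $\mathbb R$-linear derivations $\partial_1,\dots,\partial_n,D_1,\dots,D_q$, and write $\partial_b=\sum_jb_j\partial_j$. Let $\mathcal U\subset K$ satisfy $D_iu=\frac12\partial_{w_i}^2u$ for all $u\in\mathcal U$ and all $i$.*

*Suppose that the vectors $\nabla u$, $u\in\mathcal U$, do not span $K^n$. Then there is $a\in K^n$ with one entry equal to $1$ and $\partial_ja=0$ for all $j$, and there are $\ell\ge1$ and $b_0,\dots,b_{\ell-1}\in K$, such that*
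$$\partial_a^\ell u=\sum_{l<\ell}b_l\,\partial_a^lu\qquad\text{for all }u\in\mathcal U.\tag{3.1}$$

*Proof.* Consider the operators $\sum_{|\beta|\le k}b_\beta\partial^\beta$ over $K$ that annihilate $\mathcal U$. Let $\mathcal I_k$ be the space of their symbols $\sum_{|\beta|=k}b_\beta\xi^\beta$. Composing on the left with $\partial_j$ shows that $\mathcal I=\bigoplus_k\mathcal I_k$ is an ideal of $K[\xi]$.

The operator $E_i=\frac12\partial_{w_i}^2-D_i$ annihilates every $\partial^\beta u$, so
$$E_i(b\,\partial^\beta u)=(\partial_{w_i}b)\,\partial_{w_i}\partial^\beta u+(E_ib)\,\partial^\beta u.$$
Applying $E_i$ to an annihilating operator therefore gives
$$p\in\mathcal I\quad\Longrightarrow\quad(w_i\cdot\xi)\,\partial_{w_i}p\in\mathcal I,\tag{3.2}$$
where $\partial_{w_i}$ acts on the coefficients of $p$.

Define the $K$-subspace
$$\mathcal B=\{b\in K^n:(b\cdot\xi)\xi^\beta\in\mathcal I\text{ whenever }|\beta|\text{ is large enough}\}.$$
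It is nonzero, since some nonzero $b$ satisfies $b\cdot\nabla u=0$ for all $u\in\mathcal U$. We claim that it is closed under every $\partial_j$.

Let $b\in\mathcal B$. Let $J$ index a basis among the $w_i$, and put $p_J=\prod_{i\in J}(w_i\cdot\xi)$. The vector $\partial_jb$ is a real combination of the $\partial_{w_i}b$ with $i\in J$. By (3.2),
$$p_J\,(\partial_jb\cdot\xi)\,\xi^\beta\in\mathcal I\qquad\text{for large }|\beta|.$$
For nonzero $\xi\in\mathbb C^n$, the $w_i$ with $w_i\cdot\xi=0$ do not span $\mathbb R^n$. The remaining ones do, so some $p_J(\xi)$ is nonzero. By the Nullstellensatz, the ideal generated by the $p_J$ contains all monomials of large degree. Taking real parts, this holds over $\mathbb R$. Hence $\partial_jb\in\mathcal B$.

Let $a$ belong to the reduced row echelon basis of $\mathcal B$. Then $\partial_ja$ lies in $\mathcal B$ and vanishes in all pivot positions, so $\partial_ja=0$.

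Choose $k$ such that $(a\cdot\xi)\xi^\beta\in\mathcal I$ for all $|\beta|=k$. Let $\mathbf ju=(\partial^\beta u)_{|\beta|\le k}$. Every entry of $\partial_a\mathbf ju$ is then a $K$-linear combination of entries of $\mathbf ju$, with coefficients independent of $u$. By induction $\partial_a^lu=r_l\cdot\mathbf ju$ for vectors $r_l$ independent of $u$, with $r_0\ne0$. The first linear dependence among $r_0,r_1,\dots$ gives (3.1). ∎

### 3.1. SIR for ridge recovery

Call a model *separating* if $x\mapsto P(\cdot\mid x)$ is weakly continuous and distinct laws of the form $P(\cdot\mid x)$ are linearly independent. Every continuous function is separating. So is $y=f(x)+\varepsilon$ with $f$ continuous and any independent noise $\varepsilon$, because Fourier transformation shows that distinct translates of a probability measure are linearly independent.

**Theorem 3.2.** *Let the model be separating, and let Assumption 1 hold. There are cut points $t_1,\dots,t_n$ such that $C_{\rm SIR}$, and hence $C_{\rm IR}$, is exhaustive for every design in $\mathcal F$ outside a closed null set.*

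*Proof.* Reduce to $m=n$ as in Section 2.2. The reduced model is still separating. It suffices to find one point of $\Theta$ at which $C_{\rm IR}$ is exhaustive. Indeed, some $\det M_t$ is then a nonzero real-analytic function on the connected set $\Theta$. Its zero set is closed and null, and (2.2) applies.

Suppose that no such point exists. By (2.3), every determinant $\det[\nabla u_{T_1},\dots,\nabla u_{T_n}]$ vanishes identically. Let $K$ be the fraction field of the real-analytic functions on $\Theta$, and let $D_i$ differentiate in $\Gamma$ along $w_iw_i^T$. By (2.4), Lemma 3.1 applies to $\mathcal U=\{u_T\}$.

A common denominator of $a$ and the $b_l$ cannot vanish on an open set. It is therefore nonzero at some points $(c_\nu,\Gamma_\nu)$ with $\Gamma_\nu\to0$. On a ball around $c_\nu$, the vector $a(\cdot,\Gamma_\nu)$ is a nonzero constant. Let $a_\nu$ be its normalization to unit length.

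For $c$ in this ball, the functions $s\mapsto u_T(c+sa_\nu,\Gamma_\nu)$ solve a common linear equation of order $\ell$ near $s=0$. They are analytic, so they span a space of dimension at most $\ell$ on the whole line. Thus
$$\det\big[u_{T_i}(c+s_ja_\nu,\Gamma_\nu)\big]_{i,j=0}^{\ell}=0$$
for all choices of $T_i$ and $s_j$. By analyticity this holds for all $c\in\mathbb R^n$.

Pass to a subsequence with $a_\nu\to a_*$, and take the $T_i$ continuous. Each $h_{T_i}$ is then bounded and continuous, so the limit is
$$\det\big[h_{T_i}(c+s_ja_*)\big]_{i,j=0}^{\ell}=0.$$
Hence the conditional laws at any $\ell+1$ points of a line parallel to $a_*$ are linearly dependent. Since the model is separating, each such line carries at most $\ell$ distinct laws. By continuity it carries only one. So $a_*\perp\mathcal S=\mathbb R^n$, a contradiction. ∎

With $R$ slices, $C_{\rm SIR}$ has rank at most $R-1$, so the number of slices is optimal. The argument is global. It covers functions that are locally of lower rank everywhere, with different directions appearing in different regions.

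### 3.2. SAVE for ridge recovery

For SAVE only the mean needs to move. The underlying question goes back to Hesse, who claimed that a form with identically singular Hessian depends on fewer linear variables. Gordan and Noether [14] showed that this is false. The next lemma shows that it is true for Gaussian averages of bounded functions. The ruling by lines and the identity (3.3) are classical [9, 16]. Our step is to combine them with analytic continuation and boundedness.

**Lemma 3.3.** *Let $h:\mathbb R^m\to\mathbb R$ be bounded and measurable. Let $u$ be its convolution with the $N(0,\Sigma)$ density. Then $\operatorname{colspan}\nabla^2u(c)=\mathcal S(h)$ for all $c$ outside a closed null set.*

*Proof.* Write $H=\nabla^2u$. It is entire on $\mathbb C^m$ and bounded on $\mathbb R^m$, and its column space lies in $\mathcal S(h)$. Its rank is maximal outside the zero set of a nonzero analytic minor. We must show that this maximal rank is $\dim\mathcal S(h)$.

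Let $O$ be a real ball on which the rank is maximal. Let $v,v'$ be smooth sections of $\ker H$ on $O$. Differentiating $Hv=0$ gives $(\partial_eH)v=-H\partial_ev$ for every direction $e$. By the symmetry of third derivatives,
$$e^TH\partial_{v'}v=-e^T(\partial_{v'}H)v=-v'^T(\partial_eH)v=v'^TH\partial_ev=0.$$
The level sets of $\nabla u$ in $O$ are manifolds with tangent space $\ker H$. The last identity says that their second fundamental forms vanish, so they are locally affine. Thus
$$\nabla u(c+sv(c))=\nabla u(c)$$
for small real $s$, and therefore for all $s\in\mathbb C$. Differentiating in $c$ gives
$$H(c+sv(c))\,\big(I+s\,Dv(c)\big)=H(c),\tag{3.3}$$
where $Dv$ is the Jacobian of $v$.

Fix $c$. By (3.3), the entries of $H(c+sv(c))$ are rational in $s$. They are entire, so they are polynomials. They are bounded for real $s$, so they are constant. Equation (3.3) now gives $H\,Dv=0$.

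Let $\Pi$ be the orthogonal projector onto $\ker H$. Taking $v$ to be its columns gives $(I-\Pi)\partial_j\Pi=0$. Together with the transposed identity and $\Pi(\partial_j\Pi)\Pi=0$, this gives $\partial_j\Pi=0$. So $\ker H$ is constant on $O$.

Let $a$ lie in this kernel. By analyticity $\nabla\partial_au=0$ everywhere, and since $u$ is bounded, $\partial_au=0$. The Fourier transform of a Gaussian has no zeros, so $\partial_ah=0$. Hence $\ker H=\mathcal S(h)^\perp$ on $O$, as required. ∎

**Theorem 3.4.** *For every model and every $\Sigma\succ0$, the matrix $C_{\rm AVE}$ is exhaustive for all means $c$ outside a closed null set. The same holds for $C_{\rm SAVE}$ under every fixed slicing that preserves the central subspace. Such a slicing exists with at most $n+1$ slices.*

*Proof.* Half-lines generate the Borel sets. By the monotone class theorem, $\mathcal S$ is the sum of the spaces $\mathcal S(h_T)$ over indicators $T$ of half-lines. At most $n$ of them are needed, which proves the last assertion. Let $c$ avoid their exceptional sets in Lemma 3.3.

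Suppose that $C_{\rm AVE}b=0$. Then $\operatorname{Cov}[z\mid y]b=b$ almost surely, and (2.1) gives $b^T\mathbb E[z\mid y]=0$. Thus $\mathbb E[zz^T-I\mid y]b=0$. By (2.3), $\nabla^2u_T\,\Sigma^{1/2}b=0$ for all $T$. Lemma 3.3 gives $\Sigma^{1/2}b\perp\mathcal S$, so $C_{\rm AVE}$ has rank $n$.

The statement for $C_{\rm SAVE}$ follows by applying this to the sliced model. ∎

The theorem allows independent inputs with prescribed variances, any subspace, and binary outputs. An arbitrarily small random change in the means makes SAVE exhaustive with probability one.

## 4. The spectral gap

For $L\ge1$ and $0<\alpha\le1/2$, let $\mathcal G(L,\alpha)$ be the class of Borel functions $g:\mathbb R^n\to\mathbb R$ with the following property. There are points $p_1,\dots,p_n$, unit vectors $e_1,\dots,e_n$, and numbers $\beta_j>0$ such that
$$|p_j|\le1/\alpha,\qquad|\det[e_1,\dots,e_n]|\ge\alpha,$$
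$$|g(p_j+x)-g(p_j)-\beta_j\,e_j\cdot x|\le\beta_jL|x|^2\qquad\text{for }|x|\le1/L.\tag{4.1}$$
Nothing is required outside these $n$ small balls. Every $C^2$ function with no invariant direction belongs to one of these classes, and so does every continuous piecewise affine function with no invariant direction. For $g\in\mathcal G(L,\alpha)$, the central subspace of $g(A^Tx)$ is $\operatorname{colspan}A$.

### 4.1. A sharp lower bound

**Theorem 4.1.** *Let Assumption 1 hold. Draw the design at random so that $(A^Tc,A^T\Sigma A)$ has an absolutely continuous law $\pi$ on $\Theta$.*

*(i) For every $\delta\in(0,1)$ there is $C=C(\mathcal V,\pi,\alpha,\delta)$ with the following property. For every $L\ge1$ and $g\in\mathcal G(L,\alpha)$, the model $y=g(A^Tx)$ satisfies*
$$\min\{\gamma,\ \lambda_n(C_{\rm IR}),\ \lambda_n(C_{\rm AVE})\}\ge e^{-CL^2}$$
*with probability at least $1-\delta$.*

*(ii) The function $g(x)=\sum_j\cos(Lx_j)$ lies in $\mathcal G(L,\alpha)$. For every design with $\Sigma\succeq\sigma^2I$ and $\sigma L\ge1$, it satisfies*
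$$\operatorname{tr}C_{\rm IR}+\operatorname{tr}C_{\rm AVE}\le C_n\,e^{-\sigma^2L^2/8}.$$

The proof uses two facts from complex analysis. Let
$$\Omega=\mathbb C^n\times\{\Gamma\in\mathcal V+i\mathcal V:\operatorname{Re}\Gamma\succ0\}.$$
This is a convex domain whose set of real points is $\Theta$.

**Propagation of smallness.** Given compact sets $Q\subset\Omega$ and $Q_0\subset\Theta$, and $\mu>0$, there are a compact set $Q'\subset\Omega$ and constants $C$ and $\theta\in(0,1)$ such that
$$\sup_Q|\phi|\le C\big(\sup_E|\phi|\big)^\theta\big(\sup_{Q'}|\phi|\big)^{1-\theta}.\tag{4.2}$$
This holds for every holomorphic $\phi$ on $\Omega$ and every $E\subset Q_0$ of Lebesgue measure at least $\mu$. It is the estimate of [24] (see also [1]) for a real ball, extended to $Q$ by the two-constants theorem.

**Cartan's estimate** [18, Lecture 11]. Let $\phi$ be entire in one variable, with $|\phi(0)|\ge e^{-\Lambda}$ and $|\phi|\le e^\Lambda$ on $|\zeta|\le11$. Then $|\phi|\ge e^{-C\Lambda}$ on $|\zeta|\le2$, outside discs whose diameters sum to at most $1/2$. The constant $C$ is absolute.

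*Proof of Theorem 4.1.* Reduce to $m=n$. By (2.1) and (2.2), it suffices in (i) to bound $\gamma$. If this bound fails, then for every integer $\nu\ge2$ there are $L_\nu$ and $g_\nu\in\mathcal G(L_\nu,\alpha)$ with
$$\pi\{\gamma_\nu<e^{-\nu\omega_\nu}\}>\delta,\qquad\omega_\nu:=\nu L_\nu^2.\tag{4.3}$$
Put $\rho_\nu=\omega_\nu^{-1/2}$, so that $\rho_\nu L_\nu\to0$. Restrict to an infinite set of indices along which the normals $e_{j,\nu}$ converge. Their limits $e_j$ are linearly independent. Fix a nonprincipal ultrafilter on this index set. The phrase "for most $\nu$" means for all $\nu$ in some member of it.

*Step 1: a differential field.* We use a quotient in the style of Colombeau's algebras [4]. Let $(\phi_\nu)$ be a sequence of holomorphic functions on $\Omega$.

- It is *moderate* if, for every compact $Q$, there is $C$ with $\sup_Q|\phi_\nu|\le e^{C\omega_\nu}$ for most $\nu$.
- It is *negligible* if, for every compact $Q$ and every $C$, we have $\sup_Q|\phi_\nu|\le e^{-C\omega_\nu}$ for most $\nu$.

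Let $\mathcal R$ be the ring of moderate sequences modulo negligible ones. It contains $\mathbb C$. By Cauchy's estimates, the derivations $\partial_j$ and $D_i$ act on it. Translation of $c$ by a bounded sequence of complex vectors is an automorphism of $\mathcal R$.

Inequality (4.2) gives the following criterion.

> (N) Fix a compact $Q_0\subset\Theta$ and $\mu>0$. A moderate sequence is negligible if, for every $C$ and most $\nu$, we have $|\phi_\nu|\le e^{-C\omega_\nu}$ on a subset of $Q_0$ of measure at least $\mu$.

Let $Q_0\subset\Theta$ be a closed ball, and let $\psi\ne0$ in $\mathcal R$. By (N) and the ultrafilter property, there is $C$ such that, for most $\nu$,
$$|\psi_\nu|\ge e^{-C\omega_\nu}\quad\text{on at least two thirds of }Q_0.\tag{4.4}$$
Any two such subsets meet, so a product of nonzero elements is nonzero. Let $K$ be the fraction field of $\mathcal R$.

*Step 2: constants are translation invariant.* Suppose that $\phi/\psi\in K$ is annihilated by every $\partial_j$. Let $p=(p_\nu)$ be a bounded sequence of real vectors. We show that
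$$F(c)=\phi(c+p)\psi(c)-\phi(c)\psi(c+p)$$
is negligible, where $\nu$ and $\Gamma$ are suppressed.

At each point where (4.4) holds, apply Cartan's estimate to $\zeta\mapsto\psi(c+\zeta p)$. For at least half of the $\eta\in[0,1]$, the segment $i\eta+[0,1]$ avoids the exceptional discs. By Fubini's theorem there are $C'$ and numbers $\eta_\nu\in[0,1]$ such that, for most $\nu$,
$$\min_{0\le s\le1}|\psi(c+(i\eta_\nu+s)p)|\ge e^{-C'\omega_\nu}$$
on at least one third of $Q_0$. At those points, with $c'=c+i\eta_\nu p$,
$$F(c')=\psi(c')\psi(c'+p)\int_0^1\frac{\psi\,\partial_p\phi-\phi\,\partial_p\psi}{\psi^2}(c'+sp)\,ds.$$
The numerator of the integrand is negligible by hypothesis. By (N), the sequence $F(\cdot+i\eta_\nu p)$ is negligible, and hence so is $F$. Thus translation by $p$ fixes $\phi/\psi$.

*Step 3: a negligible resultant.* Let $\mathcal U\subset K$ consist of the sequences
$$u_\nu(c,\Gamma)=\mathbb P_{x\sim N(c,\Gamma)}\{g_\nu(x)\le t_\nu\},$$
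where $(t_\nu)$ is any real sequence. These are moderate and satisfy (2.4).

By (2.3), a determinant of $n$ of their gradients has absolute value at most $(\det\Gamma)^{-1/2}n^{(n-1)/2}\gamma_\nu$ on $\Theta$. Since $\pi$ is tight and absolutely continuous, the events in (4.3) meet a fixed compact set in sets whose Lebesgue measure is bounded below. By (N), every such determinant is zero in $K$. Lemma 3.1 now supplies $a$ and $\ell$.

Let $\Phi$ be the standard normal distribution function. The functions $\Phi,\Phi',\dots,\Phi^{(\ell)}$ are linearly independent. We can therefore choose $r_0,\dots,r_\ell$ with
$$\Delta:=\det[\Phi^{(l)}(r_i)]_{i,l=0}^\ell\ne0.$$
Let $u_{ji}\in\mathcal U$ be given by the thresholds $g_\nu(p_{j,\nu})+\beta_{j,\nu}\rho_\nu r_i$. For indeterminates $\zeta=(\zeta_1,\dots,\zeta_n)$, define
$$W_j(\zeta)=\det\big[(\zeta\cdot\nabla)^lu_{ji}\big]_{i,l=0}^\ell.$$
This is a form of degree $d=\ell(\ell+1)/2$ with coefficients in $\mathcal R$. Because the entries of $a$ have zero gradient, (3.1) gives $W_j(a)=0$.

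Translate the coefficients of $W_j$ by $(p_{j,\nu})_\nu$. By Step 2, the $n$ translated forms still have the common zero $a\ne0$. The resultant of $n$ forms in $n$ variables is a homogeneous integer polynomial in their coefficients. It vanishes exactly when they have a common nonzero root over an algebraic closure [8, Chapter 3]. Therefore
$$Z_\nu(c,\Gamma)=\operatorname{Res}\big(W_{1,\nu}(\cdot\,;c+p_{1,\nu},\Gamma),\dots,W_{n,\nu}(\cdot\,;c+p_{n,\nu},\Gamma)\big)$$
is negligible.

*Step 4: the resultant at small variance.* The rescaled function $u_{ji,\nu}(p_{j,\nu}+\rho_\nu c,\rho_\nu^2sI)$ is the convolution of the $N(0,sI)$ density with
$$\chi_{ji,\nu}(x)=\mathbf 1\{g_\nu(p_{j,\nu}+\rho_\nu x)\le g_\nu(p_{j,\nu})+\beta_{j,\nu}\rho_\nu r_i\}.$$
Form the same determinants and their resultant from these rescaled functions at $c=0$. Call the result $G_\nu(s)$. It equals $Z_\nu(0,\rho_\nu^2sI)$ times a positive power of $\rho_\nu\le1$.

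On $\operatorname{Re}s\ge1/2$, each derivative of the complex Gaussian density has $L^1$ norm at most a constant times a power of $|s|$. So there are $C_0,\kappa\ge1$, independent of $\nu$, with
$$|G_\nu(s)|\le C_0|s|^\kappa\qquad(\operatorname{Re}s\ge1/2).\tag{4.5}$$

By (4.1) and $\rho_\nu L_\nu\to0$, we have $\chi_{ji,\nu}(x)\to\mathbf 1\{e_j\cdot x\le r_i\}$ almost everywhere. At $s=1$, the rescaled functions and all their derivatives thus converge to those of $\Phi(r_i-e_j\cdot c)$. The $j$th form converges to $\Delta\,(-e_j\cdot\zeta)^d$. These limits have no common nonzero root, so
$$G_\nu(1)\to G_*\ne0.\tag{4.6}$$

*Step 5: the maximum principle.* Fix any $C>0$ and write $\omega=\omega_\nu\ge2$. On the disc $|s-\omega|\le\omega/4$, the point $(0,\rho_\nu^2sI)$ stays in a fixed compact subset of $\Omega$. By Step 3, $|G_\nu|\le e^{-C\omega}$ on this disc for most $\nu$. Consider
$$\log\frac{|G_\nu(s)|}{C_0|s|^\kappa}+\frac{C\omega}{\log9}\,\log\left|\frac{s+\omega-1}{s-\omega}\right|$$
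on the half-plane $\operatorname{Re}s>1/2$ with the disc removed. This function is subharmonic, and it is bounded above by (4.5). The second logarithm vanishes on the boundary line and is at most $\log9$ on the circle. So the function is nonpositive on the boundary, and by the Phragmén–Lindelöf principle it is nonpositive inside.

At $s=1$ we have $\log\frac\omega{\omega-1}\ge1/\omega$. Hence $|G_\nu(1)|\le C_0e^{-C/\log9}$ for most $\nu$. Since $C$ is arbitrary, this contradicts (4.6) and proves (i).

For (ii), let $e_j$ be the coordinate vectors, and take $p_j=-\frac{\pi}{2L}e_j$ and $\beta_j=L$. Taylor's theorem gives (4.1).

If $|T|\le1$, then $T\circ g$ is $2\pi/L$-periodic in each variable, with Fourier coefficients bounded by one. For $k\in\mathbb Z^n$, put $r_k=L|\Gamma^{1/2}k|\ge\sigma L|k|$. By (2.3), every entry of $\mathbb E[T(y)z]$ and of $\mathbb E[T(y)(zz^T-I)]$ is bounded by
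$$\sum_{k\ne0}(r_k+r_k^2)e^{-r_k^2/2}\le C_ne^{-\sigma^2L^2/4}.$$
Let $X$ be an entry of $\mathbb E[z\mid y]$ or of $\mathbb E[zz^T-I\mid y]$. Choosing $T=\operatorname{sign}X$ gives the same bound for $\mathbb E|X|$. By Jensen's inequality, $\mathbb E|X|^3$ and $\mathbb E|X|^7$ are bounded by absolute constants. The Cauchy–Schwarz inequality then gives
$$\mathbb EX^2+\mathbb EX^4\le C_ne^{-\sigma^2L^2/8}.$$
These quantities control both traces. ∎

### 4.2. Finite samples

The analysis in [13] fixes the slices, while its experiments choose them from the data to balance the counts. We treat the latter version. Sort $N$ independent samples by $y_i$, breaking ties by index. Divide them into $R$ consecutive groups of size $\lfloor N/R\rfloor$ or $\lceil N/R\rceil$. Let $N_r$ and $\hat\mu_r$ be the size and the mean of $z$ in group $r$. Let $\hat B$ contain the leading $n$ eigenvectors of
$$\hat C_{\rm SIR}=N^{-1}\sum_rN_r\hat\mu_r\hat\mu_r^T.$$

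Rates of order $\sqrt{m/N}$ are known under coverage and regularity assumptions on $\mathbb E[z\mid y]$ [17, 23]. The following version depends only on $\gamma$.

**Theorem 4.2.** *Fix a model and a design with $\gamma>0$, and let $\delta\in(0,1)$. If $(16n/(\delta\gamma))^2\le R\le N$, then with probability at least $1-\delta$,*
$$\|BB^T-\hat B\hat B^T\|_2\le\frac{8\sqrt n}{\delta\gamma}\cdot\frac{\sqrt m+\sqrt R}{\sqrt N}.$$

*Proof.* Let $Z$ have rows $z_i^T$, and write $Z=UB^T+VB_\perp^T$. Let $\Pi$ project $\mathbb R^N$ onto the vectors that are constant on each group. Then $\hat B$ consists of leading right singular vectors of $\Pi Z$. Since $\sigma_{n+1}(\Pi Z)\le\|\Pi V\|$,
$$\sigma_n(\Pi U)\,\|B^T\hat B_\perp\|\le\|\Pi UB^T\hat B_\perp\|\le2\|\Pi V\|.\tag{4.7}$$
The Gaussian matrix $V$ is independent of $\Pi$, so $\mathbb E\|\Pi V\|\le\sqrt R+\sqrt m$.

Choose $t$ with $\sigma_{\min}(M_t)\ge3\gamma/4$, and let $Y$ have entries $\mathbf 1\{y_i\le t_j\}$. Each column of $Y$ is constant on all groups but at most one, so $\|(I-\Pi)Y\|_F^2\le nN/R$. Also $\mathbb E\|U\|_F^2=nN$ and $\mathbb E\|N^{-1}U^TY-M_t\|_F^2\le n^2/N$. Therefore
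$$\mathbb E\|N^{-1}U^T\Pi Y-M_t\|\le2n/\sqrt R.$$

By Markov's inequality, with probability at least $1-\delta$ this last norm is at most $\gamma/4$ and $\|\Pi V\|\le2(\sqrt R+\sqrt m)/\delta$. Since $\|Y\|\le\sqrt{nN}$, the first bound gives $\sigma_n(\Pi U)\ge\gamma\sqrt N/(2\sqrt n)$. Substitute in (4.7) and use $\|B^T\hat B_\perp\|=\|BB^T-\hat B\hat B^T\|_2$. ∎

For example, fix any $\tau>0$ and take $c=\tau\eta$ and $\Sigma=I+\tau^2GG^T$, where $\eta\in\mathbb R^m$ and $G\in\mathbb R^{m\times n}$ have independent standard normal entries. The law $\pi$ is then absolutely continuous and depends on neither $m$ nor $A$. Combine Theorems 4.1 and 4.2, with $R=e^{O(L^2)}$. For every $g\in\mathcal G(L,\alpha)$, ordinary SIR reaches error $\epsilon\le1$ in standardized coordinates, with probability $1-2\delta$, from
$$N=m\,e^{CL^2}\epsilon^{-2}$$
evaluations. Here $C$ depends only on $n,\alpha,\tau,\delta$.

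## 5. Examples

### 5.1. Quadratic functions

If $f$ is even and $c=0$, then $C_{\rm IR}=0$ for every covariance. If $f=x_1^2+x_2^2$ and $\Sigma$ is a multiple of $I$, a reflection shows that $C_{\rm IR}$ has rank at most one for every mean. Theorem 3.2 therefore needs both the mean and the shape of the covariance to vary.

### 5.2. Failure at every design

The first example shows why Lemma 3.3 needs boundedness. The function $f=x_1x_3+x_2x_3^2$ has central subspace $\mathbb R^3$. Its Hessian has a zero $2\times2$ block, so $\mathbb E\nabla^2f$ is singular for every design. The method of principal Hessian directions [22] therefore always misses a direction. SAVE avoids this because slice indicators are bounded.

The second example shows that Theorem 3.2 does not extend to arbitrary noise. Let $y=x_1$ with probability $e^{-x_2^2-x_3^2}$, and let $y=0$ otherwise. This model is weakly continuous and has $n=3$, while
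$$\mathbb E[T(y)z]=\mathbb E\big[e^{-x_2^2-x_3^2}(T(x_1)-T(0))\,z\big].$$
The weight turns any design into a multiple of another Gaussian law. Under that law, $\mathbb E[z\mid x_1]$ is affine in $x_1$. All these vectors thus lie in one plane, and SIR is exhaustive at no design. Theorem 3.4 still applies.

### 5.3. Hartmann problem

In the logarithmic inputs of [13], the induced magnetic field has the form
$$e^{x_3-x_5}\,\psi\big(x_5-\tfrac12(x_1+x_4)\big),$$
where $\psi$ is smooth, positive, bounded, and nonconstant. Since $\log\psi$ is not affine, the central subspace consists of all vectors $(-b/2,\,0,\,a,\,-b/2,\,b-a)$.

For a nonzero vector of this form, at most one of $a$, $b$, and $b-a$ vanishes. Two such vectors cannot have disjoint supports, so Assumption 1(b) holds. SIR is therefore exhaustive for almost every choice of independent lognormal inputs. SAVE is exhaustive for every choice of log-variances and almost every choice of log-means. This agrees with the two directions that both methods find numerically in [13].

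## 6. Summary and conclusion

Under Gaussian inputs, the coverage condition can be secured through the design. A random mean makes SAVE exhaustive for every model. A random mean and covariance make SIR exhaustive for every continuous function. For such designs the worst-case spectral gap over $\mathcal G(L,\alpha)$ is $\exp(-\Theta(L^2))$, which turns the conditional error bounds for inverse regression into guarantees stated in terms of the function.

Three questions remain open here.

- We have not removed the support condition in Assumption 1(b) for SIR with independent inputs.
- We have not quantified the SAVE gap when only the mean varies.
- The constant in Theorem 4.1 comes from an argument by contradiction, so its dependence on $n$ is not explicit.
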